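# The Price of Avoiding Semidefinite Programming in Joint Chance Constraints with Known Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conservative approximations of a distributionally robust joint chance constraint with $m$ inequalities and $k$ uncertain parameters, whose mean and covariance are known and whose support is unrestricted. An approximation at risk level $\epsilon\le 1/2$ has *loss* at most $\rho$ if it accepts every decision of worst-case risk at most $\epsilon/\rho$. Suppose that the decisions are the coefficients of the uncertain parameters and that the margins at the mean are fixed. The semidefinite Worst-Case CVaR approximation then has loss at most $1+\epsilon$. We prove that every second-order cone approximation of size $s$ has loss $\Omega(d/\ln^2(sd))$, where $d=\min\{m,k\}$. For $m=k$, the Bonferroni approximation is therefore optimal among all polynomial-size second-order cone approximations, up to a factor $O(\ln^2 m)$. Our general bound also covers exponential and power cones, small matrix inequalities, binary variables and finite-precision tuning parameters. For $m=k$ and polynomial size, it is tight up to logarithms in the order of the matrix inequalities and, separately, in the number of tuning bits. When the coefficients are fixed and only the margins are decided, we construct a polynomial-size second-order cone approximation with loss at most $\sqrt d+\epsilon$.

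## 1 Introduction

Many planning problems require several uncertain inequalities to hold simultaneously with high probability. If only the mean and covariance of the random vector $\tilde\xi\in\mathbb R^k$ are known, this requirement takes the form of a *distributionally robust joint chance constraint*

$$\inf_{\mathbb P\in\mathcal P}\mathbb P\left(a_i(x)^\mathsf T\tilde\xi\le b_i(x)\quad\forall i=1,\dots,m\right)\ge1-\epsilon. \tag{1}$$

Here $a_i$ and $b_i$ are affine in the decision $x$, and $\mathcal P$ contains all distributions on $\mathbb R^k$ with the given moments. For $m=1$, (1) is a second-order cone constraint [3]. For $m>1$, it is usually replaced by a conservative approximation.

Two established approximations lead to second-order cone programs (SOCPs). The Bonferroni approximation divides the risk among the inequalities [14, 21]. The approximation of Chen, Sim, Sun and Teo [5] bounds a Worst-Case Conditional Value-at-Risk (CVaR) from above. Zymler, Kuhn and Rustem [23] evaluate this Worst-Case CVaR exactly by a semidefinite program (SDP). In a reservoir control problem they obtain better decisions than with either SOCP, at a higher computational cost. Exact convex reformulations for other classes of moment information appear in [10, 20].

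It is natural to ask whether the semidefinite constraints are needed. A cleverer SOCP, perhaps with auxiliary variables and tuning parameters, might achieve the same quality. Comparisons with particular benchmarks cannot rule this out.

The principal aim of this paper is to rule it out. We say that a conservative approximation has *loss at most* $\rho\ge1$ if it accepts all decisions that satisfy (1) at level $\epsilon/\rho$. We consider the instance of (1) in which the margins at the mean are fixed and the coefficient vectors $a_i$ are the decisions. Any method for general constraints of the form (1) must handle this instance, and it arises whenever affine decision rules shape the exposure to $\tilde\xi$.

Suppose that the approximation is a union of $K$ convex sets. Each set is described by $s$ constraints, which may be linear matrix inequalities (LMIs) of order $q$ or arbitrary convex constraints on $q$ affine expressions. For $\epsilon\le1/2$ and $d=\min\{m,k\}\ge2$, we prove that

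$$\rho\ \ge\ \frac{c\,d}{q\,\ln(sd)\,\big(\ln(sd)+d^{-1}\ln K\big)}, \tag{2}$$

where $c>0$ is an absolute constant. No complexity-theoretic assumption is used.

The closest earlier work concerns approximations of the semidefinite cone. This cone has no exact second-order cone representation from order three onward [7], and some spectrahedra resist polyhedral approximation [1]. For the positive semidefinite matrices of order $n$ and trace one, Fawzi [8] shows that polyhedral approximations need size $\exp(\Omega(\sqrt n))$ if accuracy is measured by dilation, and size $\exp(\Omega(n^{1/3}))$ if it is measured by Gaussian width. Song and Parrilo [18] study approximations by smaller semidefinite cones.

These results do not determine the loss for (1). Our argument is closest to the Gaussian width bound of [8], but a second-order estimate gives us the exponent $1/2$ in place of $1/3$. The recent exponential lower bounds for combinatorial problems in [12, 24] apply to SDPs as well, whereas the set studied here has a small and accurate SDP approximation.

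Our contributions are as follows.

1. In Section 2 we observe that the SDP of [23] has loss at most $1+\epsilon$ for fixed margins. We also construct approximations that trade loss against $q$, $s$ and $K$.
2. In Section 3 we prove (2). We deduce a gap in optimal values under random costs, and a lower bound for the level constraint of a reservoir with affine release policies and unrestricted support.
3. In Section 4 we treat fixed coefficients and variable margins. We give a polynomial-size SOCP with loss at most $\sqrt d+\epsilon$.

**Notation.** We write $\mathbb S^q_+$ for the cone of positive semidefinite matrices of order $q$ and $\langle\cdot,\cdot\rangle$ for the trace inner product. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ denote the spectral and nuclear norms. For a scalar random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. We regard linear operators on $\mathbb R^{d\times d}$ as matrices of order $d^2$, and $M\otimes M$ is the operator $G\mapsto\langle M,G\rangle M$. We use the standard fact that every subset of the unit ball of an $n$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^n$ points.

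## 2 Conservative Approximations and Their Loss

**Distributional Assumptions.** The covariance matrix is positive definite, and no support information is given. After an affine change of variables, $\mathcal P$ is the set of all distributions on $\mathbb R^k$ with mean zero and identity covariance. The number $b_i$ is then the margin of the $i$th inequality at the mean.

In Sections 2 and 3 we fix $b_i=1$ and treat the matrix $A\in\mathbb R^{m\times k}$ with rows $a_i^\mathsf T$ as the decision. Define

$$\pi(A)=\sup_{\mathbb P\in\mathcal P}\mathbb P\left(a_i^\mathsf T\tilde\xi>1\text{ for some }i\right),\qquad \mathcal X(\epsilon)=\{A:\pi(A)\le\epsilon\}.$$

For $\epsilon\in(0,1)$, a set $\mathcal Z$ is an approximation with *loss at most* $\rho\ge1$ if

$$\mathcal X(\epsilon/\rho)\subseteq\mathcal Z\subseteq\mathcal X(\epsilon).$$

### 2.1 The Semidefinite Approximation

Following the quadratic majorant interpretation in [23, Section 3.4], we set

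$$F(A)=\min\{\operatorname{Tr}Q:\ Q\succcurlyeq a_ia_i^\mathsf T\quad\forall i=1,\dots,m\}.$$

We repeatedly use that $BB^\mathsf T\succcurlyeq aa^\mathsf T$ holds if and only if $a=Bz$ for some $z$ with $\|z\|\le1$.

**Lemma 2.1** *We have $\pi(A)\le F(A)$. If $\pi(A)<1$, then $F(A)\le\pi(A)/(1-\pi(A))$. Moreover,*

$$\|\operatorname{diag}(w)^{1/2}A\|_*^2\le F(A)\sum_{i=1}^m w_i\qquad\forall w\in\mathbb R^m_+. \tag{3}$$

**Proof:** Let $Q$ attain $F(A)$. If $a_i^\mathsf T\xi>1$, then $\xi^\mathsf TQ\xi>1$. Markov's inequality gives the first claim.

For the second claim, we use the moment duality stated in [23, Lemma A.2]. It says that $\pi(A)$ is the infimum of $\operatorname{Tr}M$ over all $M\in\mathbb S^{k+1}_+$ with $[\xi^\mathsf T\,1]M[\xi^\mathsf T\,1]^\mathsf T\ge1$ on the violation set. Take such an $M$ with trace $p<1$. Denote its upper left $k\times k$ block by $M_0$ and its last diagonal entry by $u^2$, where $0\le u<1$.

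If $a_i^\mathsf T\xi>1$, the triangle inequality gives $1\le(\xi^\mathsf TM_0\xi)^{1/2}+u$. By homogeneity, $M_0\succcurlyeq(1-u)^2a_ia_i^\mathsf T$. Hence

$$F(A)\le\frac{p-u^2}{(1-u)^2}\le\frac p{1-p},$$

where the last inequality is equivalent to $(p-u)^2\ge0$. Now let $p$ decrease to $\pi(A)$.

Finally, $A=ZQ^{1/2}$ for a matrix $Z$ whose rows have norm at most one. Thus $\|\operatorname{diag}(w)^{1/2}A\|_*\le\|\operatorname{diag}(w)^{1/2}Z\|\,\|Q^{1/2}\|$, which implies (3). ∎

For any $\kappa\ge1$, Lemma 2.1 yields the implication

$$\{F\le\epsilon/\kappa\}\subseteq\mathcal Z\subseteq\{F\le\epsilon\}\quad\Longrightarrow\quad\mathcal Z\text{ has loss at most }\kappa+\epsilon. \tag{4}$$

**Proposition 2.1** *The set $\mathcal Z^{\rm SDP}=\{F\le\epsilon\}$ has loss at most $1+\epsilon$. So does the Worst-Case CVaR approximation of [23] with all scaling parameters equal to one.*

**Proof:** The first claim is (4) with $\kappa=1$. By [23, Theorems 3.2 and 3.3], the Worst-Case CVaR approximation is conservative, and it accepts $A$ if there are $\beta\in\mathbb R$ and $M\succcurlyeq0$ with

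$$\beta+\frac1\epsilon\operatorname{Tr}M\le0,\qquad M\succcurlyeq\begin{bmatrix}0&a_i/2\\a_i^\mathsf T/2&-1-\beta\end{bmatrix}\quad\forall i.$$

For $A\in\mathcal Z^{\rm SDP}$, take $\beta=-1/2$ and $M=\operatorname{diag}(Q/2,0)$, where $Q$ attains $F(A)$. ∎

### 2.2 Approximations with Small Blocks

**Definition 2.1** *A* block of order $q$ *is a constraint $\mathcal A(z)\in\mathcal K$, where $\mathcal A$ is affine and $\mathcal K$ is either $\mathbb S^q_+$ or an arbitrary convex subset of $\mathbb R^q$. A set is* $(s,q)$-representable *if it is a projection of the solution set of $s\ge1$ blocks of order at most $q$ and any number of linear equations.*

We place no restriction on the number of auxiliary variables or on the coefficients.

A second-order cone of dimension $n$ requires $O(n)$ blocks of order two. Indeed, $\|z\|\le t$ is equivalent to the existence of $u\ge0$ with $z_j^2\le tu_j$ and $\sum_ju_j\le t$. Three-dimensional exponential and power cones are blocks of order three.

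A *tuned approximation* is a union of $K$ representable sets. A formulation with $n$ binary variables has $K\le2^n$. The Bonferroni approximation and that of Chen *et al.* each have $m$ tuning parameters. If each parameter is stored in $B$ bits, then even globally optimal tuning gives a union of $K\le2^{mB}$ sets.

Without tuning, the Bonferroni approximation has loss at most $m$, because each individual risk is at most $\pi(A)$. The next result shows what additional resources can achieve.

**Proposition 2.2** *For each integer $r\in\{1,\dots,k\}$ there exist*

*(i) an $(O(mk),r+1)$-representable approximation with loss at most $\lceil k/r\rceil+\epsilon$;*

*(ii) an $(O(mk5^r),2)$-representable approximation with loss at most $4\lceil k/r\rceil+\epsilon$;*

*(iii) a union of at most $(3\sqrt k)^{rk}$ sets, each $(O(mk),2)$-representable, with loss at most $k/r+4+\epsilon$.*

**Proof:** Each approximation requires $D\succcurlyeq a_ia_i^\mathsf T$ for all $i$ and $\operatorname{Tr}D\le\epsilon$, with $D$ restricted to a special class. By (4), it suffices to dominate every $Q\succcurlyeq0$ by a member of that class with suitably bounded trace.

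For (i), partition the coordinates into $N=\lceil k/r\rceil$ groups of size at most $r$, and let $D$ be block diagonal. By Cauchy–Schwarz, $Q$ is dominated by $N$ times its block diagonal part. The constraint $D\succcurlyeq aa^\mathsf T$ is equivalent to the existence of $t$ with

$$\begin{bmatrix}D_l&a^{(l)}\\a^{(l)\mathsf T}&t_l\end{bmatrix}\succcurlyeq0\quad\forall l=1,\dots,N,\qquad\sum_lt_l\le1.$$

For (ii) and (iii), take $D=\sum_{v\in\mathcal V}w_vvv^\mathsf T$ with $w\ge0$ and a finite dictionary $\mathcal V$. As in optimal experimental design [17],

$$D\succcurlyeq aa^\mathsf T\iff\exists z,\ \exists t\ge0:\quad a=\sum_vz_vv,\quad z_v^2\le w_vt_v\ \ \forall v,\quad\sum_vt_v\le1. \tag{5}$$

The resulting approximation is $(O(m|\mathcal V|),2)$-representable.

For (ii), let $\mathcal V$ contain a $1/2$-net of the unit sphere of each group. Successive approximation writes any unit vector $e$ of a group as $\sum_{j\ge0}\lambda_jv_j$ with $v_j\in\mathcal V$ and $0\le\lambda_j\le2^{-j}$. Thus $ee^\mathsf T\preccurlyeq2\sum_j\lambda_jv_jv_j^\mathsf T$, and the latter matrix has trace at most four. Apply this to the eigenvectors of the diagonal blocks in (i).

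For (iii), fix a $k^{-1/2}$-net of the unit sphere. Use every dictionary that consists of the coordinate vectors and at most $r$ net points. Each of the $r$ leading eigenvectors $e$ of $Q$ satisfies $ee^\mathsf T\preccurlyeq2vv^\mathsf T+(2/k)I$ for a net point $v$. The rest of $Q$ is dominated by $(\operatorname{Tr}Q/r)I$. The total trace is at most $(4+k/r)\operatorname{Tr}Q$. ∎

## 3 The Limits of Approximations with Small Blocks

We now state the main result.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1/2]$ and $d=\min\{m,k\}\ge2$. If a union of $K$ sets, each $(s,q)$-representable, approximates $\mathcal X(\epsilon)$ with loss at most $\rho$, then*

$$\rho\ \ge\ \frac{c\,d}{q\,\ln(sd)\,\big(\ln(sd)+d^{-1}\ln K\big)}.$$

For $m=k=d$ and large $d$, the theorem has the following consequences.

- Every polynomial-size SOCP has loss $\Omega(d/\ln^2d)$. This remains true with $O(d)$ optimally tuned parameters of $O(\ln d)$ bits each.
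- An SOCP with bounded loss needs size $\exp(\Omega(\sqrt d))$.
- A convex formulation with bounded loss and polynomially many blocks needs a block of order $\Omega(d/\ln^2d)$.
- A mixed-binary SOCP with bounded loss and polynomial size needs $\Omega(d^2/\ln d)$ binary variables.

We first decompose valid inequalities into nonnegative products. We then construct a signed test function that has nonnegative expectation against every such product, unless one of its factors is very small. This strategy is the hyperplane separation method for extended formulations; see [16]. The main new ingredient is the variance estimate in Lemma 3.2.

### 3.1 Decomposition of Valid Inequalities

The next lemma combines the factorization principle of [9, 22] with a rescaling in the spirit of [2].

**Lemma 3.1** *Let $\mathcal Z$ be $(s,q)$-representable, let $\mathcal Z_0\subseteq\mathcal Z$ be finite and nonempty, and let $\delta\in(0,1)$. Let $\Psi$ be a finite set of affine functions with values in $[0,\Delta]$ on $\mathcal Z$, where $\Delta>0$. Then*

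$$\psi(A)=c(\psi)+\sum_{j=1}^sS_j(A,\psi)\qquad\forall A\in\mathcal Z_0,\ \psi\in\Psi,$$

*where $c(\psi)\ge0$ and each $S_j$ has the following property. There are at most $(3/\delta)^{q+1}$ pairs of functions $f_v:\mathcal Z_0\to[0,1]$ and $g_v:\Psi\to[0,1]$ such that*

$$\sum_vg_v\le1,\qquad\Big|S_j-q\Delta\sum_vf_vg_v\Big|\le2\delta q\Delta. \tag{6}$$

**Proof:** Let $\mathcal F$ be the convex feasible set before projection, and choose $\bar z$ in its relative interior. Set

$$\mathcal C_j=\{z\in\operatorname{aff}\mathcal F:\mathcal A_j(z)\in\mathcal K_j\}.$$

Then $\mathcal F=\bigcap_j\mathcal C_j$, and $\bar z$ lies in the relative interior of every $\mathcal C_j$. Under this condition, the support function of the intersection is the infimal convolution of the individual support functions, with attainment [15, Corollary 16.4.1]. Hence

$$\psi=c(\psi)+\sum_j\psi_j\quad\text{on }\operatorname{aff}\mathcal F,$$

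where $c(\psi)=\inf_{\mathcal F}\psi\ge0$ and each $\psi_j$ is affine with $\inf_{\mathcal C_j}\psi_j=0$. Fix a lift $z_A\in\mathcal F$ of every $A\in\mathcal Z_0$, and put $S_j(A,\psi)=\psi_j(z_A)$. All terms are nonnegative, so $0\le S_j\le\Delta$.

Assume first that $\mathcal K_j$ is a convex set in dimension at most $q$. Since $\psi_j$ is bounded below on $\mathcal C_j$, it is constant along every direction of $\operatorname{aff}\mathcal F$ that leaves $\mathcal A_j$ unchanged. It is therefore an affine function of $\mathcal A_j(z)$. The functions $S_j(\cdot,\psi)/\Delta$ thus span a space of dimension at most $q+1$. Let the $f_v$ form a $\delta$-net among these functions in the supremum norm. For each $\psi$, set $g_v(\psi)=1/q$ for one nearest net element and zero for the others. This gives (6).

Assume next that the block is an LMI. Every $z\in\mathcal F$ occurs with positive weight in a convex combination of points of $\mathcal F$ that equals $\bar z$. Thus $\mathcal A_j(z)$ vanishes on the kernel of $\mathcal A_j(\bar z)$ for all $z\in\mathcal F$, and hence for all $z\in\operatorname{aff}\mathcal F$. After removing this kernel, the LMI is strictly feasible. Strong conic duality gives

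$$S_j(A,\psi)=\langle\alpha(A),\beta(\psi)\rangle,\qquad\alpha(A)\succcurlyeq0,\quad\beta(\psi)\succcurlyeq0.$$

Compress both factors to the sum of the ranges of the matrices $\alpha(A)$. If this space is zero, there is nothing to prove. Otherwise, let $\bar\alpha$ maximize the determinant over the convex hull of the $\alpha(A)$. A congruence transformation of $\alpha$, together with the inverse transformation of $\beta$, lets us assume that $\bar\alpha=I$. First-order optimality gives $\operatorname{Tr}\alpha(A)\le q$. Moreover, $\operatorname{Tr}\beta(\psi)=\langle\bar\alpha,\beta(\psi)\rangle\le\Delta$.

Now round the eigenvectors of $\beta(\psi)$ to a $\delta$-net of the unit sphere with at most $(3/\delta)^q$ points. The rounded matrix has the form $\Delta\sum_vg_v(\psi)vv^\mathsf T$ with $g_v\ge0$ and $\sum_vg_v\le1$. Put $f_v(A)=v^\mathsf T\alpha(A)v/q$. For unit vectors with $\|e-v\|\le\delta$ we have $|e^\mathsf T\alpha e-v^\mathsf T\alpha v|\le2\delta q$, which proves (6). ∎

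### 3.2 A Quadratic Test Function

Let $U,V\in\mathbb R^{d\times r}$ and $G\in\mathbb R^{d\times d}$ be independent matrices with independent standard Gaussian entries, and put $C=UV^\mathsf T$. Define a symmetric operator $H=H(U,V)$ on $\mathbb R^{d\times d}$ through

$$\langle M,HM\rangle=\langle C,M\rangle^2-\|M^\mathsf TU\|^2-\|MV\|^2+r\|M\|^2. \tag{7}$$

We work with the random variables

$$Y=\langle C,G\rangle,\qquad W=\langle G,HG\rangle-\operatorname{Tr}H.$$

The variable $W$ is a centered version of $Y^2$. The next lemma says that if separate reweightings of $(U,V)$ and $G$ move the mean of $Y$ far from zero, then they also raise the mean of $W$. Related anti-concentration ideas for inner products of Gaussian vectors occur in communication complexity [4, 19].

**Lemma 3.2** *Let $p$ be an integer with $2\le p\le\min\{r,t\}$. Let $f=f(U,V)$ and $g=g(G)$ be nonnegative with mean one, and assume that $f\le e^p$ and $g\le e^t$. Then*

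$$\mathbb E[fgW]\ \ge\ (\mathbb E[fgY])^2-400\,rt. \tag{8}$$

**Proof:** Let $\bar G$ and $\Sigma_g$ be the mean and the covariance operator of $G$ under the density $g$. Denote the eigenvalues of $\Sigma_g-I$ by $x_i>-1$. Since $\mathbb E[g\ln g]\le t$, fact (G3) in the Appendix gives

$$\|\bar G\|^2+\sum_i\big(x_i-\ln(1+x_i)\big)\le2t.$$

The $i$th summand is at least $x_i^2/4$ if $x_i\le1$, and at least $x_i/4$ if $x_i>1$.

Let $R$ be the spectral part of $\Sigma_g-I$ with eigenvalues at most one. Let $P$ be the remaining part plus $\bar G\otimes\bar G$. Then $\mathbb E[g\,G\otimes G]=I+R+P$, and

$$\|R\|_{\rm op}\le1,\qquad\|R\|^2\le8t,\qquad P\succcurlyeq\bar G\otimes\bar G,\qquad\operatorname{Tr}P\le8t.$$

Integrating over $G$ yields

$$\mathbb E[fgW]=\mathbb E[f\langle P,H\rangle]+\mathbb E[f\langle R,H\rangle].$$

Since $\mathbb Ef=1$ and $f\le e^p$, we have $\|f\|_{L^{p/(p-1)}}\le e$. By Hölder's inequality, $|\mathbb E[fX]|\le e\|X\|_{L^p}$ for every random variable $X\in L^p$. Lemma A.1(ii) and Jensen's inequality now give

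$$\mathbb E[f\langle P,H\rangle]\ge\mathbb E[f\langle C,\bar G\rangle^2]-48e\,rt\ge(\mathbb E[fgY])^2-48e\,rt.$$

Lemma A.1(iii) gives

$$\mathbb E[f\langle R,H\rangle]\ge-e\,r\big(48p+17\sqrt{8pt}\big)\ge-97e\,rt.$$

As $145e<400$, the claim follows. ∎

Only $p$, and not $t$, has to be bounded by the rank $r$. This asymmetry will produce the linear dependence on $q$ in Theorem 3.1.

Our test function is

$$\varphi=1+\theta Y+\theta^2W,\qquad\theta=\frac1{24\sqrt{rt}}.$$

For $f$ and $g$ as in Lemma 3.2, and with $y=\theta\,\mathbb E[fgY]$, we obtain

$$\mathbb E[fg\varphi]\ge1+y+y^2-\frac{400}{576}\ge\frac34-\frac{400}{576}>0. \tag{9}$$

Lemma A.1(i) implies $\mathbb E[W\mid G]=0$ and $\mathbb EW^2=2\,\mathbb E\|H\|^2\le32r^2d^4$. Also, $\mathbb E[Y\mid G]=0$ and $\mathbb EY^2=rd^2$. For $d\ge2$ it follows that

$$\mathbb E[\varphi\mid G]=1,\qquad\|\varphi\|_{L^2}\le1+\frac d{24}+\frac{d^2}{100}\le d^2. \tag{10}$$

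### 3.3 Optimal Values under Random Costs

From now on, let $\ell=\lceil10\ln(sd)\rceil$.

**Theorem 3.2** *Let $d\ge2$, $q\le d$ and $r\ge\ell$. If $\mathcal Z\subseteq\mathbb R^{d\times d}$ is nonempty and $(s,q)$-representable, and $\|A\|_*\le\gamma$ for all $A\in\mathcal Z$, then*

$$\mathbb E\sup_{A\in\mathcal Z}\langle C,A\rangle\ \le\ 700\,\gamma\sqrt{d\,q\,\ell\,r}.$$

**Proof:** We may assume that $\gamma>0$. Let $\mathcal Z_0\subseteq\mathcal Z$ be finite and nonempty, and let $X=X(U,V)$ be a measurable maximizer of $\langle C,\cdot\rangle$ over $\mathcal Z_0$. It suffices to bound $\mathbb E\langle C,X\rangle$. The claim then follows by monotone convergence along finite sets whose union is dense in $\mathcal Z$.

Let $\mathcal E$ be the event $\|G\|_{\rm op}\le4\sqrt d$, and define

$$\psi_G(A)=\big(4\gamma\sqrt d-\langle G,A\rangle\big)\mathbf 1_{\mathcal E}.$$

By duality of the spectral and nuclear norms, $\psi_G$ takes values in $[0,\Delta]$ on $\mathcal Z$, where $\Delta=8\gamma\sqrt d$. We use the test function with $p=\ell$ and $t=3q\ell$, and we first show that

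$$\mathbb E[\varphi\,\psi_G(X)]\ge-\Delta. \tag{11}$$

On $\mathcal E$, round the matrix $G$ in $\psi_G$ to a finite net of the spectral norm ball of radius $4\sqrt d$, leaving $\varphi$ unchanged. The rounded functions converge to $\psi_G$ uniformly on $\mathcal Z$ as the net becomes finer, so it suffices to prove (11) for them. Lemma 3.1 now applies, and we choose $\delta=e^{-\ell/2}$. The term $c(\psi)$ depends only on $G$, so its contribution is nonnegative by (10).

Fix a block $j$. The functions $f_v$ in (6) become functions of $(U,V)$, and the $g_v$ become functions of $G$. Call $v$ *large* if $\mathbb Ef_v\ge e^{-\ell}$ and $\mathbb Eg_v\ge e^{-t}$. For large $v$, we apply (9) to $f_v/\mathbb Ef_v$ and $g_v/\mathbb Eg_v$ and obtain $\mathbb E[\varphi f_vg_v]\ge0$.

Let $h$ be the sum of $f_vg_v$ over all other indices. Then $0\le h\le1$. Since $\sum_vg_v\le1$ and $3/\delta\le e^\ell$, independence gives

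$$\mathbb Eh^2\le\mathbb Eh\le e^{-\ell}+e^{(q+1)\ell-t}\le2e^{-\ell}.$$

By (6), (10) and Cauchy–Schwarz,

$$\mathbb E[\varphi S_j]\ge-q\Delta d^2(2+\sqrt2)e^{-\ell/2}\ge-\frac{4d^3\Delta}{(sd)^5}\ge-\frac\Delta s.$$

Summing over $j$ proves (11).

We next evaluate the left hand side of (11). The event $\mathcal E$ is invariant under permutations and sign changes of the rows and columns of $G$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\,G\otimes G]=\kappa I$ for a scalar $\kappa$. By (G2), the complement of $\mathcal E$ has probability at most $e^{-2d}$. Cauchy–Schwarz thus gives $\kappa\ge1-\sqrt3e^{-d}\ge3/4$.

Both $1+\theta^2W$ and $\mathbf 1_{\mathcal E}$ are even in $G$, whereas $\langle G,X\rangle$ is odd. Together with (10), this shows that

$$\mathbb E[\varphi\,\psi_G(X)]=4\gamma\sqrt d\,\Pr(\mathcal E)-\theta\kappa\,\mathbb E\langle C,X\rangle.$$

Combining this identity with (11), we find

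$$\mathbb E\langle C,X\rangle\le\frac{12\gamma\sqrt d}{\theta\kappa}\le384\,\gamma\sqrt{3dq\ell r}\le700\,\gamma\sqrt{dq\ell r}.\qquad∎$$

In contrast, the chance constraint admits decisions that are well aligned with $C$. Assume that $\ell\le r\le d/16$. Let $\mathcal T$ be the set of pairs $(U,V)$ such that all singular values of $U$ and $V$ lie in $[\sqrt d/2,2\sqrt d]$ and all rows of $U$ have norm at most $2\sqrt r$. The assumption forces $d\ge160\ln d$, and hence $d>700$. By (G1) and (G2),

$$\Pr(\mathcal T)\ge1-4e^{-d/32}-de^{-r/2}\ge0.99.$$

The $i$th row of $C$ is $(Vu_i)^\mathsf T$, where $u_i^\mathsf T$ is the $i$th row of $U$. On $\mathcal T$, the matrix $4rVV^\mathsf T$ is therefore feasible in the definition of $F(C)$. Moreover, $C$ has $r$ singular values of size at least $d/4$. Consequently,

$$F(C)\le16r^2d\quad\text{and}\quad\|C\|^2\ge rd^2/16\qquad\text{on }\mathcal T. \tag{12}$$

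**Corollary 3.1** *Let $m=k=d\ge2$, $\epsilon\le1/2$, $q\le d$ and $r=\ell\le d/16$. There is an absolute constant $c'$ such that every nonempty $(s,q)$-representable set $\mathcal Z\subseteq\mathcal X(\epsilon)$ satisfies*

$$\mathbb E\sup_{A\in\mathcal Z}\langle C,A\rangle\ \le\ c'\ln(sd)\sqrt{\frac qd}\ \,\mathbb E\max_{A\in\mathcal Z^{\rm SDP}}\langle C,A\rangle.$$

**Proof:** By Lemma 2.1, we may apply Theorem 3.2 with $\gamma=\sqrt{2\epsilon d}$. The left hand side is thus at most $990\,d\ell\sqrt{\epsilon q}$. On $\mathcal T$, the matrix $\sqrt\epsilon\,C/(4r\sqrt d)$ belongs to $\mathcal Z^{\rm SDP}$ and has objective value at least $\sqrt\epsilon\,d^{3/2}/64$, by (12). Outside $\mathcal T$, use $A=0$. ∎

### 3.4 Tuned Approximations

One member of a tuned approximation must accept a share of at least $1/K$ of the safe decisions. Gaussian concentration shows that even this small share makes its expected optimal value large.

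**Proof of Theorem 3.1:** Set all entries of $A$ outside a fixed $d\times d$ submatrix to zero. This adds only linear equations, and padding a matrix with zeros does not change $F$. By Lemma 2.1, we obtain $(s,q)$-representable sets $\mathcal Z_1,\dots,\mathcal Z_K\subseteq\mathbb R^{d\times d}$ with

$$\{F\le\epsilon/\rho\}\subseteq\bigcup_{\tau=1}^K\mathcal Z_\tau\subseteq\{F\le2\epsilon\}. \tag{13}$$

Choose

$$r=\ell+\lceil26000\,d^{-1}\ln(2K)\rceil.$$

We will show that $\rho\ge10^{-11}d/(q\ell r)$. This proves the theorem because $\ell=O(\ln(sd))$ and $r=O(\ln(sd)+d^{-1}\ln K)$. Since $\rho\ge1$, we may assume that $q\le d$ and $r\le d/16$.

Put $\lambda=\sqrt{\epsilon/\rho}/(4r\sqrt d)$. By (12) and (13), the matrix $\lambda C$ is accepted whenever $(U,V)\in\mathcal T$. Thus, for some $\tau$, the set

$$\mathcal B=\{(U,V)\in\mathcal T:\lambda UV^\mathsf T\in\operatorname{cl}\mathcal Z_\tau\}$$

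has probability at least $1/(2K)$.

Let $D$ be the Euclidean distance from $(U,V)$ to $\mathcal B$. It is $1$-Lipschitz and vanishes on $\mathcal B$, so (G1) implies $\mathbb ED\le\sqrt{2\ln(2K)}$. By Markov's inequality and the choice of $r$, we have $D<\sqrt{rd/512}$ with probability at least $4/5$.

With probability at least $0.79$, this event occurs together with $\mathcal T$. There is then a pair $(U',V')\in\mathcal B$ for which $C'=U'V'^{\mathsf T}$ satisfies

$$\|C-C'\|\le2\sqrt d\,\big(\|U-U'\|+\|V-V'\|\big)\le\frac{d\sqrt r}8\le\frac{\|C\|}2.$$

Denote the support function of $\mathcal Z_\tau$ by $\sigma$. On the same event,

$$\sigma(C)\ge\lambda\langle C,C'\rangle\ge\frac\lambda2\|C\|^2\ge\frac{\lambda rd^2}{32}.$$

The matrices $C$ and $-C$ have the same distribution. Hence both $\sigma(C)$ and $\sigma(-C)$ obey this bound with probability at least $0.58$. As $\sigma(C)+\sigma(-C)$ is always nonnegative,

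$$\mathbb E\sigma(C)\ge\frac{\lambda rd^2}{64}=\frac{d^{3/2}}{256}\sqrt{\frac\epsilon\rho}.$$

On the other hand, (3) and (13) allow us to apply Theorem 3.2 with $\gamma=\sqrt{2\epsilon d}$. This gives $\mathbb E\sigma(C)\le990\,d\sqrt{\epsilon q\ell r}$. Since $(256\cdot990)^2<10^{11}$, the claim follows. ∎

**Remark 3.1** *For $m=k$ and polynomial $s$, Proposition 2.2(i) shows that Theorem 3.1 is tight up to logarithmic factors when $K=1$. Part (iii) shows the same when $q=2$. For superpolynomial sizes a gap remains: the smallest SOCP with a sufficiently large constant loss has size between $\exp(\Omega(\sqrt d))$ and $\exp(O(d))$. We have not optimized the constants, and the theorem is informative only in high dimension. It does not limit adaptive methods, such as cutting planes, that are free to choose among arbitrarily many formulations after seeing the objective.*

### 3.5 Reservoir Control

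Consider the level constraint of the reservoir model in [23, Section 4], with horizon $T$. The inflow vector $\tilde\xi$ has mean $\mu$ and covariance $\Sigma\succ0$. The releases are $x^0+X\tilde\xi$, where causality requires $X$ to be lower triangular. If $\Lambda$ denotes the lower triangular matrix of ones, the vector of water levels is

$$l_0\mathbf 1+\Lambda\big((I-X)\tilde\xi-x^0\big).$$

All levels must lie in a nondegenerate interval $[l_{\rm low},l_{\rm high}]$ with worst-case probability at least $1-\epsilon$. We consider this constraint on its own, without support information or sign restrictions on the releases.

**Corollary 3.2** *Let $T\ge4$ and $\epsilon\le1/2$. If a union of $K$ sets of policies $(x^0,X)$, each $(s,q)$-representable, approximates the level constraint with loss at most $\rho$, then (2) holds with $d=\lfloor T/2\rfloor$.*

**Proof:** Write $\tilde\xi=\mu+L\tilde\zeta$, where $L$ is the lower triangular Cholesky factor of $\Sigma$. Impose linear equations that place every mean level at the midpoint of the interval. These equations determine $x^0$ from $X$. The level constraint becomes $\|A\tilde\zeta\|_\infty\le1$, where

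$$A=\frac{2\Lambda(I-X)L}{l_{\rm high}-l_{\rm low}}.$$

The map $X\mapsto A$ is an affine bijection of the lower triangular matrices. Require $A$ to vanish outside its lower left $d\times d$ submatrix. Adding the rows $-a_i^\mathsf T$ does not change $F$, so Lemma 2.1 gives (13). The proof of Theorem 3.1 uses no other property of the approximation. ∎

## 4 Right-Hand Side Uncertainty

We now fix $A$ and treat the margins $b$ as decisions. Define

$$\mathcal X_A(\epsilon)=\Big\{b\in\mathbb R^m:\inf_{\mathbb P\in\mathcal P}\mathbb P(A\tilde\xi\le b)\ge1-\epsilon\Big\}.$$

The Bonferroni approximation can still have loss $m$, even with optimal tuning, as the example of identical rows shows [5, 23]. However, the dictionary in (5) may now depend on $A$, and this permits a substantial improvement.

Let $\mathcal V$ consist of $a_1,\dots,a_m$ and an orthonormal basis of their span. Let $\mathcal Z_A$ be the set of all $b>0$ for which there are $w\ge0$ and $y\ge0$ with

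$$\sum_{v\in\mathcal V}w_v\|v\|^2\le\epsilon,\qquad y_ib_i\ge1,\qquad\sum_{v\in\mathcal V}w_vvv^\mathsf T\succcurlyeq(y_ia_i)(y_ia_i)^\mathsf T\quad\forall i.$$

By (5), this set has a second-order cone representation with $O(m^2)$ blocks.

**Theorem 4.1** *Let $A$ have nonzero rows and rank $n\le\min\{m,k\}$, and let $\epsilon\in(0,1)$. Then*

$$\mathcal X_A\Big(\frac\epsilon{\sqrt n+\epsilon}\Big)\subseteq\mathcal Z_A\subseteq\mathcal X_A(\epsilon).$$

**Proof:** If $b\in\mathcal Z_A$, then $F(\operatorname{diag}(b)^{-1}A)\le\epsilon$. The second inclusion thus follows from Lemma 2.1.

For the first inclusion, take $b$ in the set on the left. Then $b>0$, since an inequality with $a_i\ne0$ and $b_i\le0$ has worst-case violation probability one. Put $c_i=a_i/b_i$ and $F_0=F(\operatorname{diag}(b)^{-1}A)$. We have $\|c_i\|^2\le F_0$, and Lemma 2.1 gives $F_0\le\epsilon/\sqrt n$.

Identify the span of the rows with $\mathbb R^n$, and set $\eta=F_0/(2\sqrt n)$. We use a regularized version of the optimal design argument of Kiefer and Wolfowitz [11]. Let $\omega\ge0$ maximize

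$$\ln\det(\eta I+B)-\sum_i\omega_i,\qquad B=\sum_i\omega_ic_ic_i^\mathsf T.$$

A maximizer exists because the objective tends to $-\infty$ as $\|\omega\|\to\infty$. Write $D=\eta I+B$ and $N=\sum_i\omega_i$. The optimality conditions state that $c_i^\mathsf TD^{-1}c_i\le1$, with equality whenever $\omega_i>0$. In particular, $D\succcurlyeq c_ic_i^\mathsf T$ for all $i$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B$. The optimality conditions and (3) imply

$$N=\operatorname{Tr}(D^{-1}B)=\sum_j\frac{\lambda_j}{\lambda_j+\eta}\le\frac1{2\sqrt\eta}\sum_j\sqrt{\lambda_j}\le\frac{\sqrt{F_0N}}{2\sqrt\eta}.$$

Hence $N\le F_0/(4\eta)$, and

$$\operatorname{Tr}D\le n\eta+NF_0\le n\eta+\frac{F_0^2}{4\eta}=\sqrt n\,F_0\le\epsilon.$$

The matrix $D$ is a nonnegative combination of the matrices $vv^\mathsf T$ with $v\in\mathcal V$. Taking $y_i=1/b_i$ shows that $b\in\mathcal Z_A$. ∎

**Remark 4.1** *Theorem 4.1 shows that the nearly linear loss in Theorem 3.1 relies on the coefficients being decisions. We do not know whether the order $\sqrt n$ is optimal for right-hand side uncertainty.*

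## A Gaussian Estimates

We use three standard facts. For the first two, see [6]. The third holds because the Gaussian distribution maximizes entropy for a given mean and covariance.

**(G1)** If $h$ is a $1$-Lipschitz function of a standard Gaussian vector and $u\ge0$, then each of the events $h\ge\mathbb Eh+u$ and $h\le\mathbb Eh-u$ has probability at most $e^{-u^2/2}$.

**(G2)** For a standard Gaussian $d\times r$ matrix with $r\le d$ and for $u\ge0$, each of the events $\sigma_{\max}\ge\sqrt d+\sqrt r+u$ and $\sigma_{\min}\le\sqrt d-\sqrt r-u$ has probability at most $e^{-u^2/2}$.

**(G3)** If a distribution with mean $\mu$ and covariance $\Sigma$ has density $g$ with respect to the standard Gaussian distribution, then $2\,\mathbb E[g\ln g]\ge\|\mu\|^2+\operatorname{Tr}(\Sigma-I)-\ln\det\Sigma$.

The last part of the following lemma is a moment bound for a Gaussian chaos, of the type studied by Latała [13]. We give a direct proof by decoupling.

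**Lemma A.1** *Let $H$ be defined by (7), and let $p$ be an integer with $2\le p\le r$.*

*(i) We have $\mathbb EH=0$ and $\mathbb E\|H\|^2\le16r^2d^4$.*

*(ii) For every operator $P\succcurlyeq0$ there is a random variable $\Gamma_P\ge0$ such that*

$$\langle P,H\rangle\ge\langle C,PC\rangle-\Gamma_P,\qquad\|\Gamma_P\|_{L^p}\le6r\operatorname{Tr}P.$$

*(iii) For every symmetric operator $R$ with $\|R\|_{\rm op}\le1$,*

$$\|\langle R,H\rangle\|_{L^p}\le r\big(48p+17\sqrt p\,\|R\|\big).$$

**Proof:** Let $U',V'$ be independent copies of $U,V$, and let $\mathbb E'$ denote expectation over these copies. The matrices

$$C_\pm=\tfrac12(U\pm U')(V\pm V')^\mathsf T$$

are independent, and each has the distribution of $C$. For a fixed matrix $M$,

$$4\langle C_+,M\rangle\langle C_-,M\rangle=\langle UV^\mathsf T+U'V'^{\mathsf T},M\rangle^2-\langle U'V^\mathsf T+UV'^{\mathsf T},M\rangle^2.$$

Applying $\mathbb E'$ gives the right hand side of (7). By spectral decomposition,

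$$\langle R,H\rangle=4\,\mathbb E'\langle C_+,RC_-\rangle\quad\text{for every symmetric }R. \tag{14}$$

Thus $\mathbb EH=0$ and $\|H\|\le4\,\mathbb E'[\|C_+\|\|C_-\|]$. Since $\mathbb E\|C\|^2=rd^2$, Jensen's inequality proves (i).

For fixed $M$, the variable $\|M^\mathsf TU\|^2$ is a nonnegative combination of $\chi^2_r$ variables with total weight $\|M\|^2$. We have $\mathbb E(\chi_r^2)^p=r(r+2)\cdots(r+2p-2)\le(3r)^p$. Minkowski's inequality therefore gives

$$\big\|\,\|M^\mathsf TU\|^2\big\|_{L^p}\le3r\|M\|^2, \tag{15}$$

and the same bound holds for $\|MV\|^2$. Write $P=\sum_iM_i\otimes M_i$ and set

$$\Gamma_P=\sum_i\big(\|M_i^\mathsf TU\|^2+\|M_iV\|^2\big).$$

Then (ii) follows from (7) and (15).

Conditionally on $U$, the variable $\langle C,M\rangle$ is centered Gaussian with variance $\|M^\mathsf TU\|^2$. A standard Gaussian variable has $L^p$ norm at most $\sqrt p$. Hence (15) implies

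$$\|\langle C,M\rangle\|_{L^p}\le\sqrt{3pr}\,\|M\|.$$

Put $a=4\sqrt{3pr}$ and $z=\big\|\,\|RC\|\,\big\|_{L^p}$. Applying Jensen's inequality in (14) and conditioning on $C_-$, we obtain $\|\langle R,H\rangle\|_{L^p}\le az$. Because $\|R^2C\|\le\|RC\|$, the same argument gives $\|\langle R^2,H\rangle\|_{L^p}\le az$.

Part (ii) with $P=R^2$ yields $\|RC\|^2\le\langle R^2,H\rangle+\Gamma_{R^2}$. It follows that

$$z^2\le\big\|\,\|RC\|^2\big\|_{L^p}\le az+6r\|R\|^2,$$

and so $z\le a+\sqrt{6r}\,\|R\|$. We conclude that

$$\|\langle R,H\rangle\|_{L^p}\le az\le48pr+4\sqrt{18p}\;r\|R\|.$$

Since $4\sqrt{18}<17$, this proves (iii). ∎
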